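# Optimal Affine Leader Functions in Constrained Reverse Stackelberg Games: Approximate Existence Conditions and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse Stackelberg game is studied for compact convex decision spaces that contain the desired equilibrium in their interior, and for a strictly convex follower objective that is differentiable there. The asymmetry $\sigma$ of the spaces about the equilibrium is shown to govern how well the existence of an optimal affine leader function can be decided. An explicit condition, evaluated by convex programming, settles existence up to a dilation of the leader's decision space by $6\sqrt\sigma$. It is exact if one of the spaces is symmetric. For large $\sigma$ and unrestricted dimension, this order is optimal: for an absolute constant $c>0$, attaining the factor $c\sqrt\sigma$ is NP-hard and takes exponentially many membership queries, already for quadratic objectives. The same order governs the rank of the leader function. Restricting the rank to one costs a dilation of exactly $(\sigma+1)/2$ in the worst case, and rank two costs at most $4\sqrt\sigma$. In suitable games of high dimension $n$, rank $(1-\varepsilon)n$ still costs $c_\varepsilon\sqrt\sigma$.

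**Keywords:** Stackelberg games, Affine incentives, Existence conditions, Hardness of approximation

## 1 Introduction

In a reverse Stackelberg game, the leader announces her decision as a function of the follower's decision, so as to steer the follower to an equilibrium of her choice [1]. Without constraints, a smooth and strictly convex follower is easy to steer. Zheng and Başar [2] gave an explicit affine leader function for this purpose. Its matrix has rank one, so the leader needs only one linear measurement of the follower's decision.

Groot, De Schutter, and Hellendoorn [3] developed existence conditions and a parametrization of the optimal affine leader functions under weaker assumptions on the objective. They observed that the formula of [2] can violate constraints that another affine function respects, and they identified existence conditions for constrained spaces as a difficult problem. For polytopes they check the vertices, and for nonlinear constraints they propose polyhedral approximation or gridding [3, Sect. 5]. The multilevel extension in [4] also derives its existence conditions for unconstrained spaces. We know of no bound on what the full parametrization gains over formulas of low rank, or on the accuracy that a tractable existence condition can reach under constraints.

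In this article, both quantities are determined up to constant factors. The follower objective is taken to be strictly convex and differentiable at the desired equilibrium, which is placed at the origin and is interior to compact convex decision spaces. A set $K$ is called $\sigma$-symmetric if $-K\subseteq\sigma K$. Accuracy is measured by the factor by which the leader's decision space must be dilated.

If one decision space is $\sigma$-symmetric, rank one loses a factor of at most $(\sigma+1)/2$, which is sharp. Rank two loses at most $4\sqrt\sigma$, and this yields a tractable existence condition with a gap of $6\sqrt\sigma$.

Our main results are matching lower bounds, for large $\sigma$ and in high dimension, with both spaces $\sigma$-symmetric. In the worst case, measuring 99% of the follower's degrees of freedom improves on two measurements by only a constant factor. Moreover, unless P = NP, no polynomial-time existence condition improves on ours by more than a constant factor. This holds even if all constraints but one are linear.

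The NP-hardness statement in [3, Theorem 2.1] concerns the leader's entire optimization problem, whereas here the desired equilibrium is given. Testing whether a *given* affine function respects the constraints is a containment problem, which is known to be hard [5, 6]. That does not make existence hard: the leader's matrix is prescribed along only one direction, and in symmetric spaces existence is easy to decide. Symmetry measures [7] have been used in adaptive optimization [8, 9], where simple policies are compared with arbitrary ones. Our problem is also a quantitative one-point extension problem for operators between asymmetric normed spaces; see [10] for norm-preserving extensions.

The lower bounds use two classical ideas. These are Korovkin's test functions $1,t,t^2$ for positive operators [11], and the telescoping traces of Enflo [12] and Davie [13] from the approximation problem for Banach spaces. The new step is a decision space on which one tangency condition activates both arguments, at an asymmetry that is only quadratic in the resulting gap.

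Section 2 fixes the setting, and Sect. 3 derives the existence conditions. A family of games is constructed in Sect. 4 and used in Sect. 5 to prove the lower bounds. Section 6 concludes, and three supporting lemmata are proved in the Appendix.

**Table 1: Main symbols**

| Symbol | Meaning |
|---|---|
| $\Omega_{\rm L},\Omega_{\rm F}$ | Decision spaces of the leader and the follower |
| $g,\,-f$ | Partial gradients of the follower objective at the equilibrium |
| $p_K,\,h_K$ | Gauge and support function of $K$ |
| $\rho(B)$ | Dilation of $\Omega_{\rm L}$ needed by the leader function $u_{\rm F}\mapsto Bu_{\rm F}$ |
| $\rho^*,\,\rho_r$ | Least dilation over all inducing matrices, and over those of rank at most $r$ |
| $\hat\rho$ | Computable estimate of $\rho^*$ |

## 2 Preliminaries

### 2.1 Reverse Stackelberg Game

The players choose $u_{\rm L}\in\Omega_{\rm L}\subseteq\mathbb R^{n_{\rm L}}$ and $u_{\rm F}\in\Omega_{\rm F}\subseteq\mathbb R^{n_{\rm F}}$ and have costs $\mathcal J_{\rm L}$ and $\mathcal J_{\rm F}$. As in [3], the desired equilibrium is given. We translate it to $(0,0)$, so an affine leader function through it has the form $\gamma_{\rm L}(u_{\rm F})=Bu_{\rm F}$.

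The matrix $B$ is called *inducing* if $0$ is the unique minimizer of $\mathcal J_{\rm F}(Bu_{\rm F},u_{\rm F})$ on $\Omega_{\rm F}$. The leader function is *optimal* if, in addition, $B\Omega_{\rm F}\subseteq\Omega_{\rm L}$.

### 2.2 Notation

- A *body* is a compact convex set with the origin in its interior.
- A body $K$ has gauge $p_K(x):=\min\{t\ge0:x\in tK\}$, support function $h_K(\phi):=\max_{x\in K}\phi^{\rm T}x$, and polar $K^\circ:=\{\phi:h_K(\phi)\le1\}$. Subscripts L and F refer to the decision spaces.
- A body is *$\sigma$-symmetric*, for $\sigma\ge1$, if $-K\subseteq\sigma K$. Then $p_K(-x)\le\sigma p_K(x)$ and $h_K(-\phi)\le\sigma h_K(\phi)$.
- A *sign vector* has all entries in $\{-1,1\}$. Coordinate vectors are denoted by $e_i$.

### 2.3 Assumptions

**[A.1]** $\Omega_{\rm L}$ and $\Omega_{\rm F}$ are bodies.

**[A.2]** $\mathcal J_{\rm F}:\mathbb R^{n_{\rm L}}\times\mathbb R^{n_{\rm F}}\to\mathbb R$ is strictly convex, and differentiable at the origin.

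**[A.3]** The vectors $g:=\nabla_{u_{\rm L}}\mathcal J_{\rm F}(0,0)$ and $f:=-\nabla_{u_{\rm F}}\mathcal J_{\rm F}(0,0)$ are nonzero.

These assumptions hold throughout. The function $\mathcal J_{\rm F}(Bu_{\rm F},u_{\rm F})$ is strictly convex and $0$ is an interior point, so

$$B\text{ is inducing}\iff B^{\rm T}g=f.\tag{1}$$

Thus A.3 excludes only trivial cases. If $f=0$, then $B=0$ is optimal, and if $g=0\ne f$, then no matrix is inducing.

## 3 Existence Conditions

Define the *dilation* of $B$ by

$$\rho(B):=\min\{\rho\ge0:B\Omega_{\rm F}\subseteq\rho\,\Omega_{\rm L}\}.$$

This function is sublinear, and positive for $B\ne0$. Hence it attains a minimum $\rho^*$ over the inducing matrices, and a minimum $\rho_r$ over those of rank at most $r\ge1$. An optimal affine leader function exists if and only if $\rho^*\le1$. From (1) and the definitions,

$$h_{\rm F}(\pm f)\le\rho^*h_{\rm L}(\pm g),\tag{2}$$

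$$\rho(z\phi^{\rm T})=\max\{p_{\rm L}(z)h_{\rm F}(\phi),\;p_{\rm L}(-z)h_{\rm F}(-\phi)\}.\tag{3}$$

**Theorem 3.1.** *If at least one decision space is $\sigma$-symmetric, then*

$$\rho_1\le\frac{\sigma+1}{2}\,\rho^*\qquad\text{and}\qquad\rho_2\le4\sqrt\sigma\,\rho^*.$$

*More precisely, there are $z_1,z_2,\phi_1,\phi_2$ with*

$$g^{\rm T}z_i=1,\qquad\phi_1+\phi_2=f,\qquad\rho(z_i\phi_i^{\rm T})\le2\sqrt\sigma\,\rho^*.\tag{4}$$

*Proof.* Let $K$ be a body and $v\ne0$. A *splitting of $(K,v)$ with constant $\kappa$* is a list of pairs $(y_i,\psi_i)$ such that

$$v^{\rm T}y_i=1,\qquad\sum_i\psi_i=v,\qquad y_i\psi_i^{\rm T}K\subseteq\kappa K.$$

If $K$ is $\sigma$-symmetric, Lemmas 6.1 and 6.2 give a splitting with one term and $\kappa=(\sigma+1)/2$, and a splitting with two terms and $\kappa=2\sqrt\sigma$.

Let $B$ attain $\rho^*$. If $\Omega_{\rm L}$ is $\sigma$-symmetric, split $(\Omega_{\rm L},g)$ and put $(z_i,\phi_i):=(y_i,B^{\rm T}\psi_i)$. Otherwise, split $(\Omega_{\rm F},f)$ and put $(z_i,\phi_i):=(By_i,\psi_i)$. In both cases $g^{\rm T}z_i=1$, $\sum_i\phi_i=f$, and $\rho(z_i\phi_i^{\rm T})\le\kappa\rho^*$. The matrix $\sum_iz_i\phi_i^{\rm T}$ satisfies (1), and the bounds follow from the sublinearity of $\rho$. □

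**Example 3.1.** Let $\Omega_{\rm L}=\Omega_{\rm F}=[-1,\sigma]^2$ and $f=g=(1,-1)^{\rm T}$. The identity matrix and (2) give $\rho^*=1$. An inducing matrix of rank one has the form $zf^{\rm T}$ with $g^{\rm T}z=1$. Either the first entry of $z$ is at least $1/2$, or the second is at most $-1/2$. Hence $\max\{p_{\rm L}(z),p_{\rm L}(-z)\}\ge1/2$. Since $h_{\rm F}(\pm f)=\sigma+1$, formula (3) shows that the bound $(\sigma+1)/2$ is attained.

The search for two good terms is not a convex problem, but it reduces to a few convex ones. For $\theta>0$, let

$$W(\theta):=\min_{g^{\rm T}z=1}\max\{p_{\rm L}(z),\,p_{\rm L}(-z)/\theta\},\qquad\Phi_\theta(\phi):=W(\theta)\max\{h_{\rm F}(\phi),\,\theta h_{\rm F}(-\phi)\}.$$

With $\Theta:=\{2^j:j\in\mathbb Z,\ |j|\le\lceil\log_2\sigma\rceil\}$, define

$$\hat\rho:=\min_{\theta_1,\theta_2\in\Theta}\ \min_{\phi}\ \big[\Phi_{\theta_1}(\phi)+\Phi_{\theta_2}(f-\phi)\big].\tag{5}$$

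**Theorem 3.2.** *If at least one decision space is $\sigma$-symmetric, then*

$$\rho^*\le\rho_2\le\hat\rho\le6\sqrt\sigma\,\rho^*.$$

*Hence $\hat\rho\le1$ is sufficient, and $\hat\rho\le6\sqrt\sigma$ is necessary, for the existence of an optimal affine leader function. If $\sigma=1$, then $\hat\rho=\rho^*$.*

*Proof.* By (3), for every $\theta>0$,

$$\rho(z\phi^{\rm T})\le\max\{p_{\rm L}(z),p_{\rm L}(-z)/\theta\}\cdot\max\{h_{\rm F}(\phi),\theta h_{\rm F}(-\phi)\}.\tag{6}$$

The minimizers in (5) and in $W(\theta_1),W(\theta_2)$ therefore give an inducing matrix of rank at most two with dilation at most $\hat\rho$.

Conversely, let $g^{\rm T}z=1$ and $\phi\ne0$. Equality holds in (6) both at $\theta=p_{\rm L}(-z)/p_{\rm L}(z)$ and at $\theta=h_{\rm F}(\phi)/h_{\rm F}(-\phi)$. One of these values lies in $[1/\sigma,\sigma]$, and so within a factor $\sqrt2$ of a point of $\Theta$. Moving to that point increases one factor in (6) by at most $\sqrt2$ and does not increase the other. Thus

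$$\min_{\theta\in\Theta}\Phi_\theta(\phi)\le\sqrt2\,\rho(z\phi^{\rm T}),$$

which is also true for $\phi=0$. By (4), $\hat\rho\le4\sqrt2\sqrt\sigma\,\rho^*\le6\sqrt\sigma\,\rho^*$.

If $\sigma=1$, no rounding of $\theta$ is needed, and $\hat\rho\le\Phi_1(f)\le\rho_1=\rho^*$. □

**Remark 3.1.** Expression (5) involves $O(\log^2(2\sigma))$ convex programs. Given $\sigma$, membership oracles for the two bodies, and inner and outer radii, the ellipsoid method evaluates it to any fixed relative accuracy in polynomial time [14, Chap. 4].

**Remark 3.2.** The rank bounds of Theorem 3.1 extend to a strictly convex $\mathcal J_{\rm F}$ that is not differentiable. In that case $B$ is inducing if and only if $B^{\rm T}g=f$ for some subgradient $(g,-f)$ at the origin [15, Theorem 23.9]. The theorem can then be applied to that subgradient.

## 4 Construction of the Games

The construction has two parts. In Sect. 4.1, condition (1) is made to force a block of $B$ to be almost a contraction that almost preserves a prescribed finite set of coordinates. In Sect. 4.2, norms are chosen for which such a map must have a large trace on a space of arbitrarily high dimension.

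### 4.1 The Decision Spaces

Let $d\ge3$, $D:=d+1$, and $\lambda\ge1$. Let $Z$ be a finite-dimensional space with linear functionals $\ell_3,\dots,\ell_d$, and put $\ell_0=\ell_1=\ell_2=\ell_D=0$.

Let $X$ consist of the pairs $x=(q,z)$, where $z\in Z$ and $q(t)=q_0+q_1t+q_2t^2$ is a real polynomial. We identify $q$ with $(q,0)$. Define the functionals

$$\delta_i(x):=q(i)+\ell_i(z)\quad(0\le i\le D),\qquad g:=\frac1d\sum_{i=1}^d\delta_i-\delta_0.\tag{7}$$

For a norm $\|\cdot\|$ on $Z$ that dominates every $|\ell_i|$, let $K(\|\cdot\|)\subset X$ be given by

$$\delta_i(x)\ge-1/\lambda\quad(0\le i\le d),\qquad\delta_D(x)\ge\|z\|-1/\lambda,\tag{8}$$

$$|q_2|\le1,\qquad|\ell_i(z)|\le1\quad(3\le i\le d),\qquad q_0-1\le q_1\le\lambda.\tag{9}$$

**Lemma 4.1.** *Let $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm L}$ be two such norms, with associated sets $K_{\rm F}$ and $K_{\rm L}$.*

1. *Both sets are $9D^2\lambda^2$-symmetric bodies.*
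2. *There is a constant $C$, depending only on $d$, with the following property. Let $B:X\to X$ be linear, with $g\circ B=g$ and $BK_{\rm F}\subseteq\eta\lambda K_{\rm L}$ for some $\eta>0$. Then its block $S:Z\to Z$ satisfies, for all $i$ and all $z$ with $\|z\|_{\rm F}\le1$,*

$$\|Sz\|_{\rm L}\le1+C\eta,\qquad|\ell_i(Sz)-\ell_i(z)|\le C\eta.$$

*Proof.* 1. The constraints are convex and hold strictly at the origin. They imply $-1\le q_0\le\lambda+1$ and $-2\le q_1\le\lambda$. Hence all $|q_j|\le2\lambda$, so $|q(i)|\le4D^2\lambda$ for $0\le i\le D$, and $\|z\|\le5D^2\lambda$.

The point $(q',z'):=-x/(9D^2\lambda^2)$ therefore has $|q'(i)|+\|z'\|\le1/\lambda$ and $|q_j'|\le1/2$. So it satisfies (8) and (9).

2. All implied constants below depend only on $d$. Consider the cone

$$\mathcal C:=\{(q,z):\delta_i(q,z)\ge0\ (0\le i\le d),\ \ q(D)\ge\|z\|_{\rm F}\}.$$

If $x\in\mathcal C$ and $|q_0|,|q_1|,|q_2|,\|z\|_{\rm F}\le R$, then $x/(2R)\in K_{\rm F}$. By (8),

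$$\delta_i(Bx)\ge-2R\eta\quad(0\le i\le d),\qquad\delta_D(Bx)\ge\|(Bx)_Z\|_{\rm L}-2R\eta,\tag{10}$$

where $(Bx)_Z$ is the component in $Z$. We use this only with $R=O(1)$.

*Step 1: the functions $1$ and $t$.* Both $\lambda t$ and $\lambda(1+t)$ lie in $K_{\rm F}$. Thus $Bt$ and $B(1+t)$ lie in $\eta K_{\rm L}$. If $(q,z)$ is either of these images, then

$$q_2=O(\eta),\qquad\ell_i(z)=O(\eta),\qquad-\eta\le q_0\le q_1+\eta.$$

Moreover, $D/2=g(q,z)=q_1D/2+O(\eta)$, so $q_1=1+O(\eta)$. Consequently, for $0\le i\le D$,

$$\delta_i(Bt)=i+\beta+O(\eta),\qquad\delta_i(B(1+t))=i+\beta'+O(\eta),$$

with constant terms $\beta\ge-\eta$ and $\beta'\le1+O(\eta)$.

The polynomial $D-t=D(1+t)-(D+1)t$ belongs to $\mathcal C$. The last inequality in (10) gives

$$D(1-\beta')+(D+1)\beta\le O(\eta).$$

Both summands are at least $-O(\eta)$, so both are $O(\eta)$. Therefore

$$\delta_i(B1)=1+O(\eta),\qquad\delta_i(Bt)=i+O(\eta)\qquad(0\le i\le D).\tag{11}$$

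*Step 2: the function $t^2$.* For $0\le i\le d$, put $r_i:=\delta_i(Bt^2)-i^2$. By (11), $\delta_i(B(t-i)^2)=r_i+O(\eta)$. Since $(t-i)^2\in\mathcal C$, it follows that $r_i\ge-O(\eta)$.

Applying (10) with $i=0$ to $t(D-t)\in\mathcal C$ gives $r_0\le O(\eta)$. Finally, $g(Bt^2)=g(t^2)$ means that $\frac1d\sum_{i=1}^dr_i=r_0$. Hence every $r_i$ is $O(\eta)$, and

$$\delta_i(B(t-i)^2)=O(\eta)\qquad(0\le i\le d).\tag{12}$$

*Step 3: the functionals $\ell_i$.* Let $\|z\|_{\rm F}\le1$, and write $B(0,z)=(\tilde q,Sz)$. For $0\le i\le d$, consider

$$x_\pm:=\big(2(t-i)^2\mp\ell_i(z),\ \pm z\big).$$

For $j\le d$ we have $\delta_j(x_\pm)=2(j-i)^2\pm(\ell_j(z)-\ell_i(z))\ge0$. Also $\delta_D(x_\pm)\ge1$. So $x_\pm\in\mathcal C$, and (10)–(12), applied to both signs, give

$$\tilde q(i)+\ell_i(Sz)=\ell_i(z)+O(\eta).$$

For $i=0,1,2$ this says $\tilde q(i)=O(\eta)$. As $\tilde q$ has degree at most two, all its coefficients are $O(\eta)$. Hence $\ell_i(Sz)=\ell_i(z)+O(\eta)$ for every $i$.

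*Step 4: the norm.* The points $(1,\pm z)$ lie in $\mathcal C$. Adding the last inequality of (10) for the two signs and using (11), we obtain

$$2\|Sz\|_{\rm L}\le\|(B1)_Z+Sz\|_{\rm L}+\|(B1)_Z-Sz\|_{\rm L}\le2\delta_D(B1)+O(\eta)=2+O(\eta).\qquad\square$$

### 4.2 The Norms

We now follow the scheme of Enflo and Davie [12, 13], in a finite and explicit form.

Let $k_1\ge8$ be a power of two, and put

$$k_{j+1}:=k_j^2,\qquad N_j:=k_j(k_j-1),\qquad\mu_j:=\frac{10}{k_j-1}.$$

Equip $H_j:=\mathbb R^{N_j}$ with the inner product $\langle x,y\rangle:=x^{\rm T}y/N_j$. Lemma 6.3 provides disjoint label sets $G_j$ of size $k_j^6$, and sign vectors $a_\omega\in H_j$ and $b_\omega\in H_{j+1}$ for $\omega\in G_j$, with two properties.

**(P1)** For $\omega$ uniform in $G_j$, the product of any two different coordinates of $(a_\omega,b_\omega)$ has mean zero.

**(P2)** Among the vectors $a_\omega$ and $b_\omega$ lying in $H_j$, any two with different labels have an inner product of absolute value at most $\mu_j/2$.

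Fix $m\ge2$, and let $Z:=H_1\oplus\dots\oplus H_m$ be the orthogonal sum. For a linear map $S$ on $Z$, let $\tau_j(S)$ be the average of its diagonal entries in the block $H_j$. By (P1),

$$\tau_j(S)-\tau_{j+1}(S)=\mathbb E_{\omega\in G_j}\langle a_\omega-b_\omega,\,S(a_\omega+b_\omega)\rangle\qquad(j<m).\tag{13}$$

Call a norm $\nu$ on $H_m$ *admissible* if $\nu\le\|\cdot\|_\infty$. Writing $z^{(m)}$ for the component of $z$ in $H_m$, define

$$\pi(z):=\max_{j<m,\ \omega\in G_j}\frac{|\langle a_\omega-b_\omega,z\rangle|}{\mu_j},\qquad\|z\|_\nu:=\max\big\{\tfrac12\|z\|_\infty,\ \pi(z),\ \nu(z^{(m)})\big\}.$$

For every admissible $\nu$,

$$\|a_\omega+b_\omega\|_\nu\le1\ \ (\omega\in G_j,\ j<m),\qquad\|a_\omega\|_\nu\le1\ \ (\omega\in G_m),\qquad\pi(2e_i)\le1.\tag{14}$$

To see this, let $\omega'\in G_l$. The vector $a_{\omega'}-b_{\omega'}$ is orthogonal to $a_{\omega'}+b_{\omega'}$. Its inner product with any other vector of the first two kinds consists of at most two terms, each bounded by $\mu_l/2$ by (P2). For $e_i\in H_j$, we have $\pi(2e_i)\le2/(N_j\mu_j)\le1$.

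Now take $d:=N_1+2$, and let $\ell_3,\dots,\ell_d$ be one half of the coordinate functionals of $H_1$. For $\sigma\ge9D^2$, put $\lambda:=\lfloor\sqrt\sigma/(3D)\rfloor$. Identify $X$ with $\mathbb R^n$, where $n=3+N_1+\dots+N_m$, and identify the functional $g$ of (7) with its coefficient vector.

For admissible $\nu_{\rm F}$ and $\nu_{\rm L}$, the game $\mathcal G(\nu_{\rm F},\nu_{\rm L})$ is defined by

$$\Omega_{\rm F}:=K(\|\cdot\|_{\nu_{\rm F}}),\qquad\Omega_{\rm L}:=K(\|\cdot\|_{\nu_{\rm L}}),$$

$$\mathcal J_{\rm L}:=\|u_{\rm L}\|_2^2+\|u_{\rm F}\|_2^2,\qquad\mathcal J_{\rm F}:=\tfrac12\|u_{\rm L}+g\|_2^2+\tfrac12\|u_{\rm F}-g\|_2^2.\tag{15}$$

The origin is the leader's global optimum, A.1–A.3 hold with $f=g$, and both spaces are $\sigma$-symmetric.

**Proposition 4.1.** *For every $\varepsilon\in(0,1)$ there are $k_1$, $c>0$, and $\sigma_0$ such that the following holds in $\mathcal G(\nu_{\rm F},\nu_{\rm L})$, for all $\sigma\ge\sigma_0$, $m\ge2$, and admissible $\nu_{\rm F},\nu_{\rm L}$.*

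1. *If $\nu_{\rm L}\le\nu_{\rm F}$, then $\rho^*\le1$.*
2. *If $B$ is inducing and $\rho(B)\le c\sqrt\sigma$, then its block $M:H_m\to H_m$ satisfies*

$$\operatorname{tr}M\ge(1-\varepsilon)N_m,\qquad\max\{\tfrac12\|Mx\|_\infty,\ \nu_{\rm L}(Mx)\}\le(1+\varepsilon)\|x\|_{\nu_{\rm F}}\quad(x\in H_m).\tag{16}$$

*Proof.* 1. In this case $\Omega_{\rm F}\subseteq\Omega_{\rm L}$, so the identity matrix is optimal.

2. Choose $k_1$ so that $\sum_j\mu_j\le2\mu_1\le\varepsilon/4$. This fixes $d$ and the constant $C$ of Lemma 4.1, independently of $m$. Put $\sigma_0:=9D^2$ and $c:=\varepsilon/(12DC)$. Since $\lambda\ge\sqrt\sigma/(6D)$, Lemma 4.1 applies with $C\eta=\varepsilon/2$. Its norm bound gives the second inequality in (16).

For $e_i\in H_1$ we have $\|2e_i\|_{\nu_{\rm F}}=1$, so the lemma gives $S_{ii}\ge1-\varepsilon/2$. Hence $\tau_1(S)\ge1-\varepsilon/2$. By (14), $\pi(S(a_\omega+b_\omega))\le2$ for $\omega\in G_j$ with $j<m$. Then (13) gives $|\tau_j(S)-\tau_{j+1}(S)|\le2\mu_j$. Summing over $j$ yields $\tau_m(S)\ge1-\varepsilon$. □

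## 5 Lower Bounds

From now on, write $N:=N_m$. Note that $N/n\to1$ as $m\to\infty$.

### 5.1 Rank of the Leader Function

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $\sigma_\varepsilon$ with the following property. For every $\sigma\ge\sigma_\varepsilon$ and infinitely many $n$, there is a game with objectives (15) in which $\Omega_{\rm L}=\Omega_{\rm F}\subset\mathbb R^n$ is a $\sigma$-symmetric polytope with $O(n^{3/2})$ facets, and*

$$\rho^*=1,\qquad\rho_r>c_\varepsilon\sqrt\sigma\quad\text{for all }1\le r\le(1-\varepsilon)n.$$

*Proof.* Apply Proposition 4.1 with $\varepsilon':=\varepsilon/5$ and $\nu_{\rm F}=\nu_{\rm L}=\|\cdot\|_\infty$. The decision space is described by $O(n+k_{m-1}^6)=O(n^{3/2})$ linear inequalities. Part 1 and (2) give $\rho^*=1$.

Let $B$ be inducing with $\rho(B)\le c\sqrt\sigma$. By (14) and (16), $\|Ma_\omega\|_\infty\le1+\varepsilon'$ for $\omega\in G_m$. By (P1), each row of $M$ therefore satisfies

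$$\sum_{i'}M_{ii'}^2=\mathbb E_\omega(Ma_\omega)_i^2\le(1+\varepsilon')^2.$$

Since $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\sum_{i,i'}M_{ii'}^2$, we obtain

$$\operatorname{rank}B\ge\operatorname{rank}M\ge\Big(\frac{1-\varepsilon'}{1+\varepsilon'}\Big)^2N\ge(1-4\varepsilon')N.$$

For large $m$, this exceeds $(1-\varepsilon)n$. □

Taking $\varepsilon=1/2$ and combining with Theorem 3.1 and Example 3.1 gives the following. For $\sigma<\sigma_{1/2}$, the lower bound follows from $\rho_r\ge\rho^*$ after decreasing $c$.

**Corollary 5.1.** *Over all games satisfying A.1–A.3 with $\sigma$-symmetric decision spaces, the supremum of $\rho_r/\rho^*$ equals $(\sigma+1)/2$ for $r=1$. For every $r\ge2$ it lies between $c\sqrt\sigma$ and $4\sqrt\sigma$, where $c>0$ depends on neither $r$ nor $\sigma$.*

### 5.2 Computation and Complexity

If both decision spaces are given by linear inequalities, Farkas' lemma turns the computation of $\rho^*$ into a linear program, as is usual for affine policies [16]. We show that one nonlinear constraint suffices to make the gap of Theorem 3.2 unavoidable.

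We use the PCP theorem [17] in the following form. *There is $\Delta>0$ such that, given a graph with vertex set $V$ and an integer $0\le A\le|V|$, it is NP-hard to distinguish whether its independence number $\alpha$ satisfies $\alpha\le A$ or $\alpha\ge A+2\Delta|V|$.* This follows from the gap version of 3SAT by the usual reduction with one triangle per clause.

We also use Hoeffding's inequality [18]: independent centered variables with $|Y_i|\le y_i$ satisfy $\Pr[|\sum_iY_i|>s]\le2\exp(-s^2/(2\sum_iy_i^2))$.

Let $w\in H_m$ have independent centered coordinates bounded by $2$ in absolute value. Only the $k_m^3$ labels in $G_{m-1}$ contribute to $\pi(w)$, and $N\mu_{m-1}^2\ge100k_m$. Hence

$$\Pr[\pi(w)>1]\le2k_m^3e^{-N\mu_{m-1}^2/8}\le2k_m^3e^{-12k_m},\qquad\text{and always }\pi(w)\le k_m.\tag{17}$$

**Theorem 5.2.** *There are absolute constants $c>0$ and $\sigma_0$ such that, for every fixed $\sigma\ge\sigma_0$, it is NP-hard to distinguish $\rho^*\le1$ from $\rho^*>c\sqrt\sigma$. This holds for games with rational data, objectives (15), and $\sigma$-symmetric decision spaces, where $\Omega_{\rm F}$ is given by linear inequalities and $\Omega_{\rm L}$ by linear inequalities and one second-order cone constraint.*

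*Proof.* Fix $\varepsilon>0$ such that

$$(1-7\varepsilon)\sqrt{1+\Delta/2}>(1+\varepsilon)^2,\tag{18}$$

and take the constants of Proposition 4.1. Given a graph, choose the least $m\ge2$ with $N\ge2|V|$ and $2k_m^4e^{-12k_m}\le\varepsilon$. Then $N=O(|V|^2)$.

Replace the graph by as many disjoint copies as fit on $N/2$ vertices, fill up with isolated vertices, and adjust $A$ accordingly. The copies occupy at least half of the vertices. We may thus assume that $|V|=N/2$, and that $\alpha\le A$ or $\alpha\ge A+\Delta|V|$.

Write the elements of $H_m$ as $(x,y)\in\mathbb R^V\times\mathbb R^V$, and define

$$\nu_{\rm F}(x,y):=\tfrac12\max\Big\{\max_{v\in V}(|x_v|+|y_v|),\ \max_{uv\text{ an edge}}(|x_u|+|x_v|)\Big\},$$

$$\Psi(x,y):=\sum_{v\in V}(2x_v^2+y_v^2),\qquad\nu_{\rm L}:=\sqrt{\frac{\Psi}{4(|V|+A)}}.$$

Both norms are admissible. The game $\mathcal G(\nu_{\rm F},\nu_{\rm L})$ has the stated form, and by Lemma 6.3 it can be written down in polynomial time.

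*Case $\alpha\le A$.* Let $\nu_{\rm F}(x,y)\le1$. The contribution of $v$ to $\Psi$ is at most $2x_v^2+(2-|x_v|)^2$. This is at most $4$ if $|x_v|\le1$, and at most $8$ otherwise. The vertices with $|x_v|>1$ are independent, so $\Psi(x,y)\le4(|V|+A)$. Thus $\nu_{\rm L}\le\nu_{\rm F}$, and $\rho^*\le1$.

*Case $\alpha\ge A+\Delta|V|$.* Suppose that $\rho^*\le c\sqrt\sigma$, and let $M$ satisfy (16). Since $\|2e_i\|_{\nu_{\rm F}}=1$, every diagonal entry of $M$ is at most $1+\varepsilon$. The numbers $1+\varepsilon-M_{ii}$ are therefore nonnegative, and their sum is at most $2\varepsilon N$.

Let $U$ be a maximum independent set. Define $w=(x,y)$ by $x_v=\pm2$ for $v\in U$ and $y_v=\pm2$ for $v\notin U$, with independent uniform signs and all other coordinates zero. Then

$$\nu_{\rm F}(w)=1,\qquad\Psi(w)=4(|V|+\alpha)\ge2N,\qquad\nu_{\rm L}(w)\ge\sqrt{1+\Delta/2},$$

and these values do not depend on the signs. By (17), $\mathbb E\|w\|_{\nu_{\rm F}}\le1+\varepsilon$. So (16) gives $\mathbb E\,\nu_{\rm L}(Mw)\le(1+\varepsilon)^2$.

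Let $\Psi[\cdot,\cdot]$ be the symmetric bilinear form of $\Psi$. Independence of the signs gives $\mathbb E\,\Psi[w,Mw]=\sum_is_iM_{ii}$, with weights $s_i\in\{0,4,8\}$ that sum to $\Psi(w)$. Hence

$$\mathbb E\,\Psi[w,Mw]\ge(1+\varepsilon)\Psi(w)-16\varepsilon N\ge(1-7\varepsilon)\Psi(w).$$

By the Cauchy–Schwarz inequality, $\mathbb E\,\nu_{\rm L}(Mw)\ge(1-7\varepsilon)\nu_{\rm L}(w)$. This contradicts (18). □

Theorem 5.2 applies in particular to every polynomial-time scheme of polyhedral approximation. For methods that only test points for feasibility, such as gridding, no complexity assumption is needed. The proof hides random spikes in a ball, a device known from the approximation of radii [6].

**Theorem 5.3.** *There are absolute constants $c>0$ and $\sigma_0$ such that the following holds for every $\sigma\ge\sigma_0$ and infinitely many $n$. Consider games with objectives (15) and $\sigma$-symmetric decision spaces in $\mathbb R^n$, where $\Omega_{\rm F}$ is given by a membership oracle and all other data are known. A randomized algorithm that distinguishes $\rho^*\le1$ from $\rho^*>c\sqrt\sigma$ with success probability at least $2/3$ needs more than $e^{n/10}$ queries in the worst case.*

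*Proof.* Apply Proposition 4.1 with $\varepsilon=1/4$, and let $m\to\infty$. Write $|x|:=\langle x,x\rangle^{1/2}$ on $H_m$. The game $\mathcal G_0:=\mathcal G(|\cdot|,|\cdot|)$ has $\rho^*\le1$.

Choose a sign vector $s\in H_m$ uniformly at random. For $\omega\in G_m$, let $w_\omega$ be the entrywise product of $s$ and $a_\omega$. Each $w_\omega$ is a uniform sign vector. Let the unit ball of $\nu_s$ be the convex hull of $\{|x|\le1\}$ and all points $\pm2w_\omega$. This norm is admissible. Put $\mathcal G_s:=\mathcal G(\nu_s,|\cdot|)$.

By (17), with probability at least $1-2k_m^9e^{-12k_m}$, we have $\|2w_\omega\|_{\nu_s}\le1$ for all $\omega$. In that event, a matrix satisfying (16) would give, by (P1),

$$\tfrac34\le\operatorname{tr}M/N=\mathbb E_\omega\langle w_\omega,Mw_\omega\rangle\le\max_\omega|Mw_\omega|\le\tfrac58.$$

Thus $\mathcal G_s$ has $\rho^*>c\sqrt\sigma$ with probability $1-o(1)$.

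Now fix $x\ne0$. If $|\langle x,w_\omega\rangle|\le|x|/2$ for all $\omega$, then the functional $\langle x,\cdot\rangle/|x|$ is at most $1$ on the unit ball of $\nu_s$, so $\nu_s(x)=|x|$. By Hoeffding's inequality, a fixed query therefore receives different answers in $\mathcal G_0$ and $\mathcal G_s$ with probability at most $2k_m^6e^{-N/8}$.

Fix the random choices of an algorithm that makes at most $e^{n/10}$ queries. Its queries in $\mathcal G_0$ do not depend on $s$. Since $2k_m^6e^{n/10-N/8}\to0$, it runs identically on $\mathcal G_s$ with probability $1-o(1)$. A correct algorithm would thus report $\rho^*\le1$ for $\mathcal G_s$ with probability both at least $2/3-o(1)$ and at most $1/3+o(1)$, which is impossible. □

**Remark 5.1.** The lower bounds are specific to affine leader functions. Suppose that the necessary conditions $h_{\rm F}(\pm f)\le h_{\rm L}(\pm g)$ hold, and let $x_\pm\in\Omega_{\rm L}$ maximize $\pm g^{\rm T}x$. The function equal to $|f^{\rm T}u_{\rm F}|\,x_\pm/h_{\rm L}(\pm g)$ on the half-space $\pm f^{\rm T}u_{\rm F}\ge0$ maps $\Omega_{\rm F}$ into $\Omega_{\rm L}$. Its graph lies in the tangent hyperplane $g^{\rm T}u_{\rm L}=f^{\rm T}u_{\rm F}$, so it is optimal by strict convexity. Whenever an optimal affine leader function exists, an optimal one with two affine pieces is therefore explicit.

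## 6 Conclusions

For a strictly convex follower and an interior desired equilibrium, the asymmetry of the decision spaces determines how far the unconstrained theory of affine leader functions carries over. If one space is symmetric, a single measurement suffices and existence has an exact test. In general, two measurements and a few convex programs come within a factor $O(\sqrt\sigma)$ of the full parametrization. In the worst case, this order is not improved by rank $(1-\varepsilon)n$, by subexponentially many membership queries, or, unless P = NP, by any polynomial-time condition.

The constants in the lower bounds are small and the games have high dimension. The best constant for rank two remains open, as does the joint dependence on asymmetry and dimension when the dimension is moderate.

## Appendix

In the first two lemmata, $K$ is a $\sigma$-symmetric body with gauge $p$ and support function $h$, and $v\ne0$. Put $P:=h(v)$ and $Q:=h(-v)$. Splittings are defined in the proof of Theorem 3.1.

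**Lemma 6.1.** *The pair $(K,v)$ has a splitting with one term and constant $(\sigma+1)/2$.*

*Proof.* Choose $x_\pm\in K$ with $v^{\rm T}x_+=P$ and $v^{\rm T}x_-=-Q$. If $\sigma=1$, take the term $(x_+/P,v)$. Otherwise, put

$$y:=(\sigma P-Q)x_+-(\sigma Q-P)x_-.$$

Both expressions in parentheses are nonnegative. Hence

$$p(y)\le(\sigma^2-1)Q,\qquad p(-y)\le(\sigma^2-1)P,\qquad v^{\rm T}y=\sigma(P^2+Q^2)-2PQ\ge2(\sigma-1)PQ.$$

By (3), the term $(y/v^{\rm T}y,\,v)$ has constant at most $(\sigma^2-1)/(2(\sigma-1))=(\sigma+1)/2$. □

**Lemma 6.2.** *The pair $(K,v)$ has a splitting with two terms and constant $\kappa:=2\sqrt\sigma$.*

*Proof.* By Lemma 6.1 we may assume $\sigma>1$, so that $\kappa>2$. Negating $v$ and all terms if necessary, we may also assume $P\le Q$. Define

$$\mathcal D:=\{(\alpha,\beta)\in\mathbb R_+^2:v\in\alpha K^\circ-\beta K^\circ\}.$$

This set is closed, does not contain $(0,0)$, and is preserved when either coordinate increases. By $\sigma$-symmetry, its points satisfy

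$$P\le\alpha+\sigma\beta,\qquad Q\le\sigma\alpha+\beta.\tag{19}$$

Call $\psi$ *cheap* if $(h(\psi),h(-\psi))/\kappa\notin\mathcal D$. In that case, strictly separating $v$ from the compact convex set $(h(\psi)K^\circ-h(-\psi)K^\circ)/\kappa$ gives a vector $y$ with

$$v^{\rm T}y=1,\qquad h(\psi)p(y)+h(-\psi)p(-y)<\kappa.$$

Then $y\psi^{\rm T}K\subseteq\kappa K$. So it suffices to write $v$ as a sum of two cheap vectors. Suppose that this is impossible.

Let $(\alpha,\beta)\in\mathcal D$, and write $v=\phi-\psi$ with $h(\phi)\le\alpha$ and $h(\psi)\le\beta$. Since $-\phi=-v-\psi$ and $-\psi=v-\phi$,

$$h(-\phi)\le\min\{\sigma\alpha,\,Q+\sigma\beta\},\qquad h(-\psi)\le\min\{\sigma\beta,\,P+\sigma\alpha\}.$$

One of $\phi$ and $-\psi$ is not cheap. Thus at least one of the following holds:

- (a) $(\alpha,\ \min\{\sigma\alpha,Q+\sigma\beta\})/\kappa\in\mathcal D$;
- (b) $(\min\{\sigma\beta,P+\sigma\alpha\},\ \beta)/\kappa\in\mathcal D$.

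The zero vector is cheap, so $v$ is not, which means $(P,Q)/\kappa\in\mathcal D$. By (19), $\sigma P\ge(\kappa-1)Q\ge\kappa Q/2$, and hence

$$P\ge2Q/\kappa.\tag{20}$$

Put $\beta_0:=4Q/(3\kappa)$, and let $\alpha_0$ be minimal with $(\alpha_0,\beta_0)\in\mathcal D$. Then $\alpha_0\le P/\kappa$, and (19) gives $\sigma\alpha_0\ge Q-\beta_0>Q/3$.

At $(\alpha_0,\beta_0)$, alternative (a) and (19) would give $Q\le2\sigma\alpha_0/\kappa\le P/2$, contrary to $P\le Q$. So (b) holds, and

$$(\alpha_1,\beta_1):=(P+\sigma\alpha_0,\ \beta_0)/\kappa\in\mathcal D,\qquad\sigma\beta_1=Q/3.$$

At $(\alpha_1,\beta_1)$, alternative (b) and (19) would give $P\le2\sigma\beta_1/\kappa=2Q/(3\kappa)$, contrary to (20). So (a) holds, and $(\alpha_1/\kappa,\beta_0)\in\mathcal D$. But $P\le Q<3\sigma\alpha_0$, so

$$\frac{\alpha_1}{\kappa}=\frac{P+\sigma\alpha_0}{4\sigma}<\alpha_0.$$

This contradicts the choice of $\alpha_0$. □

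The sign vectors in the last lemma are a variant of the powering construction in [19].

**Lemma 6.3.** *Sign vectors with properties (P1) and (P2) exist. Those with labels in $G_j$ can be computed in time polynomial in $k_j$.*

*Proof.* Let $\mathbb F_j$ be the field with $k_j$ elements, and let $\chi_j:\mathbb F_j\to\{-1,1\}$ be a nontrivial additive character. Index the coordinates of $H_j$ by the pairs $(\xi,\zeta)\in\mathbb F_j^2$ with $\zeta\ne0$. To a polynomial $R\in\mathbb F_j[T]$, associate the sign vector

$$v_R(\xi,\zeta):=\chi_j(\zeta R(\xi)).$$

Let $R\ne R'$ have degree at most six, and let $r\le6$ be the number of distinct roots of $R-R'$ in $\mathbb F_j$. Summing over $\zeta$ gives

$$|\langle v_R,v_{R'}\rangle|=\frac{|r-1|}{k_j-1}\le\frac{\mu_j}{2}.\tag{21}$$

Next, let $R$ be uniform in a finite set that is invariant under adding polynomials $c_0+c_1T$. Such an addition multiplies $v_R(\xi,\zeta)v_R(\xi',\zeta')$ by

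$$\chi_j\big(c_0(\zeta+\zeta')+c_1(\zeta\xi+\zeta'\xi')\big).$$

In characteristic two, the mean of this factor over $c_0,c_1$ vanishes unless $(\xi,\zeta)=(\xi',\zeta')$. So products of different coordinates of $v_R$ have mean zero.

Let $G_j$ be the additive group of polynomials over $\mathbb F_j$ of degree at most five. Choose an additive isomorphism $\omega\mapsto\bar\omega$ onto the polynomials over $\mathbb F_{j+1}$ of degree at most two. This is possible because both are binary vector spaces with $k_j^6$ elements. Put

$$a_\omega:=v_\omega\in H_j,\qquad\tilde b_\omega:=v_{T^6+\bar\omega}\in H_{j+1}.$$

The product of a coordinate of $a_\omega$ and a coordinate of $\tilde b_\omega$ is, up to a fixed sign, a character of $G_j$. There are $N_jN_{j+1}<k_j^6$ such products, so some character $\vartheta$ of $G_j$ is orthogonal to all of them. Set $b_\omega:=\vartheta(\omega)\tilde b_\omega$.

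Products of one coordinate from each block now have mean zero, and products within a block are unchanged. This proves (P1). In each $H_j$, the vectors $a_\omega$ come from polynomials of degree at most five, and the vectors $b_\omega$ from polynomials of degree six. Different labels thus give different polynomials, and (21) proves (P2).

The fields and characters can be found by exhaustive search in time polynomial in $k_j$. □
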